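\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\bias}{\widehat{\textsc{bias}}^2}
\newcommand{\var}{\widehat{\textsc{var}}}
\newcommand{\by}{\mathbf{y}}

\title{Kernel interpolation in high dimension: an elementary viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
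\maketitle

\begin{abstract}
When the dimension is proportional to the sample size, interpolation with an inner-product kernel behaves like ridge regression, and the nonlinear part of the target acts as noise. Bartlett, Montanari and Rakhlin established exact formulas for the bias and variance in this regime. We give a short, self-contained proof of their theorem. One fourth-moment estimate linearizes the kernel on both training and test data. One scalar product with the normal equations then gives the risk of the linear predictor, for labels that may depend arbitrarily on the covariates. The proof uses no Hermite expansion, no local law and no earlier result on ridge regression or kernel matrices, and it gives an error of order $n^{-3/16}$. We also correct a factor $d/n$ in the printed fixed-point equation, and make explicit two conditions on the kernel without which the statement fails.
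\end{abstract}

\tableofcontents

\section{Introduction}

A prediction rule can fit noisy data exactly and still predict well. Kernel methods in high dimension are one of the few settings where this can be computed exactly. Consider a kernel $k(x,x')=h(\ip{x}{x'}/d)$ on $\R^d$ and a sample of size $n\asymp d$. Off the diagonal, the kernel matrix only sees $h$ near zero, where $h$ is almost affine. On the diagonal it sees $h$ at a point of order one, and the discrepancy acts as a ridge penalty \cite{EK10,LR20}.

The principal new theorem in the survey of Bartlett, Montanari and Rakhlin \cite[Theorem~4.13]{BMR21} turns this picture into formulas for the bias and variance. It allows anisotropic, non-Gaussian covariates, and asks only for a moment bound on the target. Its proof \cite[Appendix~A.2]{BMR21} has many stages. It starts from El Karoui's approximation of the kernel matrix, and expands expectations over the test point in Hermite polynomials up to degree four. It then splits the bias into linear, nonlinear and mixed terms, and estimates products of resolvent entries with as many as four samples removed. Finally it appeals to the anisotropic local law of \cite{KY17} and to the ridge regression formulas of \cite{HMRT22}. We know of no other proof in this generality.

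This paper replaces all of these stages, including the imported theorems, by two observations.
\begin{description}
\item[One estimate serves for training and for testing.] The nonlinear part of the kernel perturbs the kernel matrix, and it also perturbs the prediction at a new point. Both effects are bounded by the same expectation over a cycle of four independent samples. That expectation is small because an integral operator has small norm.
\item[The normal equations contain the risk formula.] Take their scalar product with a suitable vector and remove one sample. What remains is a linear equation for the expected risk. The label of the removed sample enters only through its prediction error, so signal, nonlinearity and noise never have to be separated.
\end{description}
Apart from basic properties of sub-Gaussian variables, the only probabilistic tools are the Efron--Stein inequality and one application of the Hanson--Wright inequality.

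\subsection{Overview}

Section~\ref{sec:main} states the theorem and compares it with the statement printed in \cite{BMR21}. Section~\ref{sec:two} formulates the two observations as propositions and relates each to earlier work. Section~\ref{sec:future} discusses possible extensions. Appendix~\ref{app} contains the complete proof.

\section{Minimum-norm interpolation with $d\asymp n$}\label{sec:main}

We observe i.i.d.\ pairs $(x_i,y_i)$, $i\le n$, with $x_i\sim\P$ and $y_i=f^*(x_i)+\xi_i$. Given $x_i$, the noise $\xi_i$ has mean zero and variance $\sigma_\xi^2$. Let $X\in\R^{n\times d}$ have rows $x_i$, and let $K=(k(x_i,x_j))_{i,j\le n}$. When $K$ is invertible, the minimum-norm interpolant of $\by=(y_1,\dots,y_n)$ is
\[
H\by:=\sum_{i=1}^n (K^{-1}\by)_i\,k(x_i,\cdot).
\]
We regard $H$ as a linear map from $\R^n$ to $L^2(\P)$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm. With $\mathbf f=(f^*(x_i))_{i\le n}$, the squared bias and the variance given $X$ are
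\begin{equation}\label{eq:bv}
\bias=\|f^*-H\mathbf f\|_{L^2(\P)}^2,\qquad \var=\sigma_\xi^2\|H\|_F^2 .
\end{equation}

Fix constants $M\ge1$ and $\eta>0$. The conditions on the data are those of \cite{BMR21}.

\begin{assumption}\label{ass:data}
We have $x=\Sigma^{1/2}z$, where $z$ has independent, centered, $M$-sub-Gaussian coordinates of variance one. Moreover,
\[
\|\Sigma\|\le M,\qquad d^{-1}\tr(\Sigma^{-1})\le M,\qquad M^{-1}\le d/n\le M,\qquad \|f^*\|_{L^{4+\eta}(\P)}\le M .
\]
\end{assumption}

With $\tau:=\tr(\Sigma)/d$, the parameters of the linearized kernel are
\[
\alpha:=h(0)+h''(0)\frac{\tr(\Sigma^2)}{2d^2},\qquad \beta:=h'(0),\qquad
\gamma:=\frac{h(\tau)-h(0)-h'(0)\tau}{h'(0)} .
\]

\begin{assumption}\label{ass:kernel}
The function $h:\R\to\R$ is continuous, is smooth near $0$, and has $h(0),h'(0)>0$. In addition, $(a)$~$\gamma\ge 1/M$, and $(b)$~$|h(t)|\le M\exp(Mt^2)$ for all $t$.
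\end{assumption}

The effective regularization $\lambda_*>0$ is defined by
\begin{equation}\label{eq:fp}
n-\frac{d\gamma}{\lambda_*}=\tr\big(\Sigma(\Sigma+\lambda_*I)^{-1}\big).
\end{equation}
There is exactly one solution, since the left side increases from $-\infty$ to $n$ and the right side decreases to $0$. Set
\[
D:=\frac1n\tr\big(\Sigma^2(\Sigma+\lambda_*I)^{-2}\big),\qquad
\mathscr V(\Sigma):=\frac{D}{1-D},\qquad
\mathscr B(\Sigma,\beta_0):=\frac{\lambda_*^2\ip{\beta_0}{(\Sigma+\lambda_*I)^{-2}\Sigma\beta_0}}{1-D}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:kernel} hold. Put $\beta_0:=\Sigma^{-1}\E[xf^*(x)]$, let $\mathsf P_{>1}$ be the projection in $L^2(\P)$ onto the orthogonal complement of the affine functions, and let
\[
\varepsilon_n:=n^{-3/16}+\sup\big\{|h(t)-h(\tau)|:\ |t-\tau|\le n^{-1/3}\big\}.
\]
There is a constant $C=C(M,\eta,h)$ such that, with probability at least $1-Cn^{-1/4}$, the matrix $K$ is positive definite and
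\begin{align}
\big|\bias-\mathscr B(\Sigma,\beta_0)-\|\mathsf P_{>1}f^*\|_{L^2}^2\,(1+\mathscr V(\Sigma))\big|&\le C\varepsilon_n,\label{eq:bias}\\
\big|\var-\sigma_\xi^2\,\mathscr V(\Sigma)\big|&\le C\sigma_\xi^2\,\varepsilon_n.\label{eq:var}
\end{align}
If $h$ is locally Lipschitz, then $\varepsilon_n\le Cn^{-3/16}$.
\end{theorem}

The inner-product kernels of \cite[Section~4.3]{BMR21} are given by power series,
\begin{equation}\label{eq:series}
h(t)=\sum_{j\ge0}c_jt^j,\qquad c_j\ge0 .
\end{equation}
By Schoenberg's theorem \cite{Sch42}, applied on spheres of every radius, these are the only continuous $h$ for which $k$ is positive semidefinite in every dimension. They are locally Lipschitz. Theorem~\ref{thm:main} therefore gives the error $Cn^{-c_0}$ of \cite[Theorem~4.13]{BMR21}, with the same probability and with $c_0=3/16$. The original argument gives an unspecified $c_0\le1/16$. Our proof does not use \eqref{eq:series}: for a merely continuous $h$, the only change is the modulus of continuity in $\varepsilon_n$.

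The statement differs from the printed one in three other places. In each case some change is unavoidable.

\begin{remark}[Normalization]
In \cite{BMR21} the left side of \eqref{eq:fp} is printed as $n(1-\gamma/\lambda_*)$. The proof there, like ours, leads to the matrix $XX^\T+d\gamma I$, for which \eqref{eq:fp} is the right equation. The two versions agree when $d=n$. For $h(t)=1+t+t^2$, $\Sigma=I$ and $d=2n$, equation \eqref{eq:fp} gives $\lambda_*=(3+\sqrt{17})/2$ and the printed one gives $1+\sqrt2$. Here $\mathscr V=2/((1+\lambda_*)^2-2)$, so Theorem~\ref{thm:main} rules out the printed version.
\end{remark}

\begin{remark}[Curvature]
Condition $(a)$ is missing from the printed statement, but it is invoked as an assumption in the original proof. For a kernel \eqref{eq:series} we have $\beta\gamma=\sum_{j\ge2}c_j\tau^j$, and $\tau\ge d/\tr(\Sigma^{-1})\ge1/M$. So, after enlarging $M$, condition $(a)$ says only that $h$ is not affine. If $h$ is affine and $n>d+1$, then $K$ is singular and \eqref{eq:fp} has no positive solution.
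\end{remark}

\begin{remark}[Growth]
The original proof discards the event that $\ip{x_i}{x}/d$ is far from zero, which requires some control of $h$ at infinity. For kernels \eqref{eq:series}, condition $(b)$ is the weakest possible. If it fails for every $M$, then $\limsup_{t\to\infty}t^{-2}\log h(t)=\infty$. For Gaussian $x$ it follows that
\[
\|k(x_1,\cdot)\|_{L^2(\P)}^2\ge\sup_{t>0}\,h(t)^2\,\P_x\big(\ip{x_1}{x}/d\ge t\big)=\infty .
\]
Since $k(x_1,\cdot)$ is in the range of $H$, the variance is then infinite whenever $\sigma_\xi>0$.
\end{remark}

\section{Reduction to ridge regression}\label{sec:two}

From now on Assumptions~\ref{ass:data} and~\ref{ass:kernel} are in force, and constants depend only on $M,\eta,h$. We take $n$ larger than such a constant, since otherwise the theorem is vacuous for $C$ large. In particular $\alpha\ge h(0)/2$.

\subsection{Linearizing the predictor}

It is convenient to whiten the covariates and to treat the intercept as one more feature. Define
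\[
w:=(1,z)\in\R^{d+1},\qquad \Lambda:=\diag\big(\beta\gamma/\alpha,\ d\gamma\,\Sigma^{-1}\big),
\]
and let $W$ have rows $w_1,\dots,w_n$. Ridge regression with penalty $\theta^\T\Lambda\theta$ is given by
\begin{equation}\label{eq:ridge}
R:=(W^\T W+\Lambda)^{-1},\qquad \hth:=RW^\T\by,\qquad (H_1\by)(x):=\ip{\hth}{w}.
\end{equation}
The first proposition compares $H$ with $H_1$ for all label vectors at once.

\begin{proposition}\label{prop:lin}
With probability at least $1-Cn^{-1/4}$, the matrix $K$ is positive definite and
\[
\|H_1\|\le Cn^{-1/2},\qquad \|H-H_1\|\le C\varepsilon_n\,n^{-1/2}.
\]
\end{proposition}

The linearization of $K$ is due to El Karoui \cite{EK10}, and so is the use of the trace of a fourth power to prove it. Liang and Rakhlin \cite{LR20} applied it to interpolation, and \cite{SEPRF22} showed that kernel and linear predictions at a random test point agree in probability. Integrating out the vertices of a cycle is a device used in \cite{GMMM21} for spherical data. The Gram matrix $G$ in our proof is the correlation matrix of Kaushik, Romberg and Muthukumar \cite{KRM25}, who simplified several kernel matrix approximations by decoupling and the noncommutative Khintchine inequality. When $d\asymp n$ those tools can be avoided. A bound on one integral operator replaces the case analysis of \cite{EK10}, and the same bound handles the test point.

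\subsection{Ridge regression with arbitrary labels}

Now let $(x_i,y_i)$ be i.i.d.\ copies of any pair $(x,y)$ with $x\sim\P$. Since $\E[ww^\T]=I$, the risk of a linear predictor is
\[
L(\theta):=\E(y-\ip{\theta}{w})^2=\rho^2+\|\theta-\theta_*\|^2,
\qquad\text{where}\quad \theta_*:=\E[yw],\quad \rho^2:=L(\theta_*).
\]

\begin{proposition}\label{prop:ridge}
Suppose that $\|y\|_{L^{4+\eta}}\le M$, and put $\beta_0:=\Sigma^{-1}\E[xy]$. Then
\[
\E\Big[\big(L(\hth)-\mathscr B(\Sigma,\beta_0)-\rho^2(1+\mathscr V(\Sigma))\big)^2\Big]\le \frac Cn .
\]
\end{proposition}

This one statement gives both halves of the theorem. We take $y=f^*(x)$ for the bias, and an independent random sign for the variance.

The risk formula itself is well known. For linear models see \cite{DW18,HMRT22}, the dimension-free theory of \cite{CM24,MS24}, and the recent treatment under fourth moments in \cite{SD26}. Asymptotic results without a linear model appear in \cite{PD23}. These works rely on deterministic equivalents for expressions with two resolvents. Our proof needs only two expected traces of a single resolvent. Its method comes from the leave-one-out analysis of regression estimators in \cite{EKBBLY13,EK18}, where the Efron--Stein inequality also supplies concentration. The two traces are computed by the classical argument of \cite{SB95}, with an expected trace as the provisional parameter, as in \cite{LLC18}. Exchangeability gives elementary upper bounds for ridge regression in \cite{MR22}. The step that shortens the proof here is the choice of test vector in \eqref{eq:key}, which closes the equation for a general covariance and general labels.

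\section{Conclusions and future directions}\label{sec:future}

The exact bias and variance in the proportional regime follow from a fourth-moment bound and the removal of one sample. The proof also shows why the nonlinear part of the target acts as noise. To leading order, a new sample affects the risk equation only through the mean square of its prediction error and the correlation of that error with $w$. Neither quantity distinguishes $\mathsf P_{>1}f^*(x)$ from independent noise of the same variance.

\medskip
\noindent{\bf Sharper rates.} The ridge step has error $n^{-1/2}$ in root mean square. The exponent $3/16$ comes entirely from applying Markov's inequality to a fourth moment in the linearization step. We do not claim that it is optimal.

\medskip
\noindent{\bf Polynomial scalings.} When $n\asymp d^{\ell}$, the vector $w$ should be replaced by polynomial features of degree at most $\ell$. Their quadratic forms are less concentrated. It would be interesting to know whether an equally short argument then works for anisotropic data.

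\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}

A variable $Y$ is $s$-sub-Gaussian if $\E\exp(Y^2/s^2)\le2$. This implies $\|Y\|_{L^q}\le C_qs$ for every $q<\infty$. A linear combination of independent, centered, $M$-sub-Gaussian variables with coefficient vector $v$ is $C\|v\|$-sub-Gaussian \cite[Proposition~2.6.1]{Ver18}. For deterministic $v$ and $A$ we thus have
\begin{equation}\label{eq:forms}
\|\ip{v}{w}\|_{L^q}\le C_q\|v\|,\qquad \|w^\T Aw-\tr A\|_{L^2}\le C\|A\|_F .
\end{equation}
For the second bound, write the difference as $\sum_jA_{jj}(w_j^2-1)+\sum_{j<l}(A_{jl}+A_{lj})w_jw_l$, where $j,l$ index coordinates. Each of the two sums has orthogonal terms.

We use two further textbook inequalities.
\begin{description}
\item[Efron--Stein] \cite[Theorem~3.1]{BLM13}. If $F$ is a square-integrable symmetric function of $n$ i.i.d.\ samples and $F_-$ is any function of the first $n-1$, then $\Var(F)\le n\,\E(F-F_-)^2$.
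\item[Hanson--Wright] \cite[Theorem~6.2.1]{Ver18}. For deterministic $A$ and $s>0$,
\[
\P\big(|z^\T Az-\tr A|>s\big)\le2\exp\big(-C^{-1}\min\{s^2/\|A\|_F^2,\ s/\|A\|\}\big).
\]
\end{description}
Finally, $\theta\mapsto\ip{\theta}{w}$ is an isometry into $L^2(\P)$, and $RW^\T WR\preceq R$. Hence
\begin{equation}\label{eq:H1}
\|H_1\|=\|RW^\T\|\le\|R\|^{1/2}.
\end{equation}

\subsection{Removing one sample}

In this subsection and the next we work in the setting of Proposition~\ref{prop:ridge}, and $(w,y)$ denotes the last sample $(w_n,y_n)$. Let $R_-$ and $\hth_-$ be defined by \eqref{eq:ridge} from the first $n-1$ samples, with the same $\Lambda$. Put
\[
e:=y-\ip{\hth_-}{w},\qquad \hk:=\frac1{1+w^\T R_-w}\in(0,1].
\]
The Sherman--Morrison formula reads $R=R_--\hk R_-ww^\T R_-$, and it gives
\begin{equation}\label{eq:loo}
Rw=\hk R_-w,\qquad \hth=\hth_-+\hk e\,R_-w,\qquad y-\ip{\hth}{w}=\hk e .
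\end{equation}
Since $\hk\|R_-w\|^2\le\|R_-\|\,\hk\, w^\T R_-w\le\|R_-\|$, we also have
\begin{equation}\label{eq:step}
|\tr A(R-R_-)|\le\|A\|\,\|R_-\|,\qquad \|\hth-\hth_-\|^2\le e^2\|R_-\| .
\end{equation}

\begin{lemma}\label{lem:loo}
The following bounds hold.
\begin{enumerate}
\item[$(a)$] The variables $n\|R\|\le n\|R_-\|$ are bounded in every $L^q$, $q<\infty$, and are at most $C$ with probability at least $1-C/n$. The variables $\|\hth\|$, $\|\hth_-\|$ and $e$ are bounded in $L^{4+\eta/2}$.
\item[$(b)$] $\|L(\hth)-L(\hth_-)\|_{L^2}\le C/n$, and hence $\Var L(\hth)\le C/n$.
\item[$(c)$] If $A$ is deterministic and $\|A\|\le1$, then $\|w^\T AR_-w-\E\tr(AR)\|_{L^2}\le Cn^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ Let $\bar z$ be the average of $z_1,\dots,z_{n-1}$. For $\theta=(\theta_0,\theta')\in\R\times\R^d$,
\begin{align*}
\theta^\T R_-^{-1}\theta&\ge(n-1)\big(\theta_0+\ip{\bar z}{\theta'}\big)^2+(d\gamma/M)\|\theta'\|^2,\\
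\|\theta\|^2&\le2\big(\theta_0+\ip{\bar z}{\theta'}\big)^2+(1+2\|\bar z\|^2)\|\theta'\|^2 .
\end{align*}
Therefore $n\|R_-\|\le C(1+\|\bar z\|^2)$. Now $\|\bar z\|^2$ is a sum of $d$ independent terms, each with $L^q$ norm at most $C_q/n$. So it is bounded in $L^q$ and has variance at most $C/n$, which proves the first sentence.

By \eqref{eq:H1}, $\|\hth\|^2\le n\|R\|\cdot n^{-1}\sum_iy_i^2$. The second factor is bounded in $L^{2+\eta/2}$, so H\"older's inequality bounds $\|\hth\|$ in $L^{4+\eta/2}$. The same argument applies to $\hth_-$. The bound on $e$ follows from \eqref{eq:forms}, because $w$ is independent of $\hth_-$.

$(b)$ By \eqref{eq:loo} and \eqref{eq:step},
\[
|L(\hth)-L(\hth_-)|\le2|e|\,\big|\ip{R_-(\hth_--\theta_*)}{w}\big|+e^2\|R_-\| .
\]
We have $\|\theta_*\|\le M$. By \eqref{eq:forms}, part $(a)$ and H\"older's inequality, the scalar product has $L^4$ norm at most $C/n$, and both terms have $L^2$ norm at most $C/n$. Efron--Stein gives the variance bound.

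$(c)$ Write the difference as
\[
\big[w^\T AR_-w-\tr(AR_-)\big]+\tr A(R_--R)+\big[\tr(AR)-\E\tr(AR)\big].
\]
Each term has second moment at most $Cn\,\E\|R_-\|^2\le C/n$. For the first use \eqref{eq:forms} given $R_-$, for the second use \eqref{eq:step}, and for the third use \eqref{eq:step} and Efron--Stein.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ridge}}

By Lemma~\ref{lem:loo}$(b)$, it suffices to compute $\E L(\hth)$. We write $\approx$ between numbers that differ by at most $Cn^{-1/2}$. Define the deterministic quantities
\[
\kappa:=\frac1{1+\E\tr R},\qquad S(s):=ns\,(nsI+\Lambda)^{-1}\quad(s>0),\qquad S:=S(\kappa).
\]
Then $0\preceq S\preceq I$ and $S\Lambda/(n\kappa)=I-S$. Parts $(a)$ and $(c)$ of the lemma give
\begin{equation}\label{eq:kappa}
1/C\le\kappa\le1,\qquad \|\hk/\kappa-1\|_{L^2}\le Cn^{-1/2}.
\end{equation}
By Cauchy--Schwarz, $\E[(\hk/\kappa)Y]\approx\E Y$ whenever $Y$ is bounded in $L^2$.

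\medskip
\noindent{\bf The fixed point.} Let $A\in\{I,S\}$. Multiply the identity $\Lambda R=I-\sum_iw_iw_i^\T R$ on the left by $AS/(n\kappa)$ and take the expected trace. By exchangeability, \eqref{eq:loo} and Lemma~\ref{lem:loo}$(c)$,
\[
\E\tr\big(A(I-S)R\big)=\frac{\tr(AS)}{n\kappa}-\E\Big[\frac{\hk}{\kappa}\,w^\T ASR_-w\Big]
\approx\frac{\tr(AS)}{n\kappa}-\E\tr(ASR).
\]
Thus $\kappa\,\E\tr(AR)\approx\tr(AS)/n$. The two choices of $A$ give
\begin{equation}\label{eq:traces}
\kappa+\frac1n\tr S(\kappa)\approx1,\qquad \kappa\,\E\tr(SR)\approx\frac1n\tr(S^2).
\end{equation}

We compare $\kappa$ with $\kappa_*:=d\gamma/(n\lambda_*)$. Equation \eqref{eq:fp} implies $n\lambda_*\le d(\gamma+\tau)$, so $\kappa_*\ge1/C$. Since $\beta\gamma/\alpha\le C$,
\[
S(\kappa_*)=\diag\big(1-O(1/n),\ \Sigma(\Sigma+\lambda_*I)^{-1}\big),
\]
and \eqref{eq:fp} becomes $\kappa_*+n^{-1}\tr S(\kappa_*)=1+O(1/n)$. As $\tr S(s)$ increases with $s$, the first relation in \eqref{eq:traces} forces $\kappa\approx\kappa_*$. The derivative of $S(s)$ has norm at most $1/s$, so $\|S-S(\kappa_*)\|\le Cn^{-1/2}$. Put $b:=(I-S)\theta_*$, and note that $\theta_*=(\E y,\Sigma^{1/2}\beta_0)$. We obtain
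\begin{equation}\label{eq:ident}
\kappa\,\E\tr(SR)\approx D,\qquad \|b\|^2\approx(1-D)\,\mathscr B(\Sigma,\beta_0).
\end{equation}
Also $1-D\ge\kappa_*\ge1/C$, because $D\le n^{-1}\tr(\Sigma(\Sigma+\lambda_*I)^{-1})=1-\kappa_*$.

\medskip
\noindent{\bf The risk.} Put $a:=\hth-\theta_*$ and $a_-:=\hth_--\theta_*$. The normal equations are $\Lambda\hth=\sum_i(y_i-\ip{\hth}{w_i})w_i$. After multiplication by $S/(n\kappa)$ they read
\[
a+b-Sa=\frac1{n\kappa}\sum_{i=1}^n\big(y_i-\ip{\hth}{w_i}\big)Sw_i .
\]
Take the scalar product with $a-b$, and then the expectation. Exchangeability and \eqref{eq:loo} give the exact identity
\begin{equation}\label{eq:key}
\E\|a\|^2-\|b\|^2-\E\ip{Sa}{a-b}
=\E\Big[\frac{\hk}{\kappa}\,e\,\ip{Sw}{a_--b}\Big]+\E\Big[e^2\,\frac{\hk^2}{\kappa}\,w^\T SR_-w\Big].
\end{equation}
Let $\E_n$ denote expectation over the last sample. By the definitions of $\theta_*$ and $L$,
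\[
\E_n[ew]=-a_-,\qquad \E_n[e^2]=L(\hth_-).
\]

Consider the first term on the right of \eqref{eq:key}. Both $e$ and $\ip{Sw}{a_--b}$ are bounded in $L^4$, so we may drop the factor $\hk/\kappa$. The term is therefore
\[
\approx-\E\ip{Sa_-}{a_--b}\approx-\E\ip{Sa}{a-b},
\]
where the last step uses $\E\|a-a_-\|^2\le C/n$, from \eqref{eq:step}. It cancels the matching term on the left.

In the second term, $e^2$ is bounded in $L^2$. By Lemma~\ref{lem:loo}$(c)$, \eqref{eq:kappa} and $\hk\le1$, the factor $(\hk^2/\kappa)\,w^\T SR_-w$ is within $Cn^{-1/2}$ in $L^2$ of the number $\kappa\,\E\tr(SR)\approx D$. So this term is $\approx D\,\E L(\hth_-)\approx D\,\E L(\hth)$.

Since $\|a\|^2=L(\hth)-\rho^2$, identity \eqref{eq:key} reduces to
\[
\E L(\hth)-\rho^2-\|b\|^2\approx D\,\E L(\hth).
\]
Solving for $\E L(\hth)$ and using \eqref{eq:ident} gives $\E L(\hth)\approx\mathscr B(\Sigma,\beta_0)+\rho^2/(1-D)$. As $1/(1-D)=1+\mathscr V(\Sigma)$, the proposition follows. \qed

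\subsection{An estimate on the nonlinear part of the kernel}

Let $x,x'\sim\P$ be independent and write $t=\ip{x}{x'}/d$. The linearized kernel is $k_1(x,x'):=\alpha+\beta t$. Let $h_3$ be $h$ minus its Taylor polynomial of degree two at $0$. By Assumption~\ref{ass:kernel}, $|h_3(s)|\le C|s|^3\exp(Ms^2)$ for all $s\in\R$. With $\Omega:=\{x:\|x\|^2\le2Md\}$, define $\delta:=\delta_2+\delta_3$, where
\[
\delta_2(x,x'):=\frac{h''(0)}{2d^2}\big(\ip{x}{x'}^2-\tr(\Sigma^2)\big),\qquad
\delta_3(x,x'):=h_3(t)\,\mathbf 1[x\in\Omega\text{ or }x'\in\Omega].
\]
The kernel $\delta$ is symmetric, and it equals $k-k_1$ as soon as one argument lies in $\Omega$. Let $T$ be the integral operator on $L^2(\P)$ with kernel $\delta$.

\begin{lemma}\label{lem:T}
We have $\|\delta(x,x')\|_{L^4}\le C/n$ and $\|T\|\le Cn^{-3/2}$.
\end{lemma}

\begin{proof}
Given $x$, the variable $t$ is $C\|x\|/d$-sub-Gaussian. Since $\E\|x\|^8\le Cd^4$, we get $\E t^8\le Cd^{-4}$, and so $\|\delta_2\|_{L^4}\le C/d$. For $x\in\Omega$ and $d$ large,
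\[
\E_{x'}h_3(t)^4\le C\big(\E_{x'}t^{24}\big)^{1/2}\big(\E_{x'}\exp(8Mt^2)\big)^{1/2}\le Cd^{-6}.
\]
By symmetry $\|\delta_3\|_{L^4}\le Cd^{-3/2}$. This proves the first claim. It also bounds the contribution of $\delta_3$ to $\|T\|$, since the norm of an integral operator is at most the $L^2$ norm of its kernel.

It remains to bound the quadratic form of the symmetric kernel $\delta_2$. Let $\|\phi\|_{L^2(\P)}=1$, and put $m:=\E\phi(x)$ and $U:=\E[\phi(x)(xx^\T-\Sigma)]$. By Cauchy--Schwarz and \eqref{eq:forms},
\[
\|U\|_F^2=\E\big[\phi(x)\big(x^\T Ux-\tr(U\Sigma)\big)\big]\le C\|U\|_F ,
\]
so $\|U\|_F\le C$. As $|m|\le1$ and $\|\Sigma\|_F\le M\sqrt d$,
\[
\big|\E[\phi(x)\phi(x')\delta_2(x,x')]\big|
=\frac{|h''(0)|}{2d^2}\,\Big|\|U+m\Sigma\|_F^2-\|m\Sigma\|_F^2\Big|\le Cd^{-3/2}. \qedhere
\]
\end{proof}

Two $n\times n$ matrices measure the effect of $\delta$ on the training data and at a test point:
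\[
\Delta_{ij}:=\delta(x_i,x_j)\,\mathbf 1[i\ne j],\qquad G_{ij}:=\E_x\big[\delta(x_i,x)\,\delta(x_j,x)\big].
\]

\begin{lemma}\label{lem:cycle}
We have $\E\|\Delta\|^4\le C/n$ and $\E\|nG\|^2\le C/n$.
\end{lemma}

\begin{proof}
The entry $G_{12}$ is the value at $x_2$ of the function $T\delta(x_1,\cdot)$. By Lemma~\ref{lem:T},
\[
\E G_{12}^2\le\|T\|^2\,\E\delta^2\le Cn^{-5},\qquad \E G_{11}^2\le\E\delta^4\le Cn^{-4}.
\]
Expand $\tr(\Delta^4)=\sum_{i,j,l,m}\Delta_{ij}\Delta_{jl}\Delta_{lm}\Delta_{mi}$. A term with four distinct indices has expectation $\E G_{12}^2$, as one sees by integrating over $x_j$ and $x_m$. Every other nonzero term has $i=l$ or $j=m$. There are at most $2n^3$ of these, and each has expectation at most $\E\delta^4$ by H\"older's inequality. Hence both $\E\tr(\Delta^4)$ and $\E\|nG\|_F^2$ are at most
\[
n^4\,\E G_{12}^2+2n^3\,\E\delta^4\le C/n. \qedhere
\]
\end{proof}

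\subsection{Proof of Proposition~\ref{prop:lin}}

Put $t_i:=\|x_i\|^2/d=z_i^\T\Sigma z_i/d$. With probability at least $1-Cn^{-1/4}$,
\[
\|\Delta\|\le n^{-3/16},\qquad \|nG\|^{1/2}\le n^{-3/16},\qquad n\|R\|\le C,\qquad \max_{i\le n}|t_i-\tau|\le n^{-1/3}.
\]
The first two bounds follow from Lemma~\ref{lem:cycle} and Markov's inequality, and the third from Lemma~\ref{lem:loo}$(a)$. By Hanson--Wright, the last fails with probability at most $2n\exp(-n^{1/3}/C)$. We work on this event. Then every $x_i$ lies in $\Omega$, and $\|H_1\|\le Cn^{-1/2}$ by \eqref{eq:H1}.

Let $K_1:=(k_1(x_i,x_j))_{i,j\le n}+\beta\gamma I$, so that $K_1\succeq\beta\gamma I$. Off the diagonal, $K-K_1$ equals $\Delta$. Its diagonal entries are
\[
h(t_i)-h(\tau)-\beta(t_i-\tau)-(\alpha-h(0)),
\]
and $|\alpha-h(0)|\le C/d$. Hence $\|K-K_1\|\le C\varepsilon_n$. By uniform continuity of $h$ on compact sets, $\varepsilon_n\to0$ uniformly in $\tau\in[0,M]$. So $K\succeq\beta\gamma I/2$ for $n$ large.

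We have $k_1(x,x')=\beta\gamma\,w^\T\Lambda^{-1}w'$ and $RW^\T=\Lambda^{-1}W^\T(W\Lambda^{-1}W^\T+I)^{-1}$. Together these give the dual form of ridge regression: $H_1K_1u=\sum_iu_ik_1(x_i,\cdot)$ for all $u\in\R^n$. Given $\by\in\R^n$, take $u=K^{-1}\by$, so that $\|u\|\le C\|\by\|$. Then
\[
H\by-H_1\by=\sum_{i=1}^nu_i\,\delta(x_i,\cdot)+H_1(K_1-K)u .
\]
In $L^2(\P)$, the first term has norm $(u^\T Gu)^{1/2}$, and the second has norm at most $\|H_1\|\,\|K-K_1\|\,\|u\|$. Both are at most $C\varepsilon_nn^{-1/2}\|\by\|$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Variance term}

Apply Proposition~\ref{prop:ridge} with labels that are uniform signs, independent of the covariates. Then $\theta_*=0$, $\rho^2=1$ and $\E[L(\hth)\mid X]=1+\|H_1\|_F^2$. Jensen's inequality gives $\E(\|H_1\|_F^2-\mathscr V(\Sigma))^2\le C/n$. Hence, with probability at least $1-Cn^{-1/4}$,
\[
\big|\|H_1\|_F^2-\mathscr V(\Sigma)\big|\le n^{-3/8}.
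\]
For a linear map defined on $\R^n$ we have $\|\cdot\|_F\le\sqrt n\,\|\cdot\|$. So, on the event of Proposition~\ref{prop:lin}, $\|H_1\|_F\le C$ and $\|H-H_1\|_F\le C\varepsilon_n$. It follows that $|\|H\|_F^2-\|H_1\|_F^2|\le C\varepsilon_n$, and \eqref{eq:bv} gives \eqref{eq:var}. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Bias term}

Apply Proposition~\ref{prop:ridge} with $y=f^*(x)$. Then $\rho^2=\|\mathsf P_{>1}f^*\|_{L^2}^2$ and $L(\hth)=\|f^*-H_1\mathbf f\|_{L^2}^2$. By Chebyshev's inequality, with probability at least $1-Cn^{-1/4}$,
\[
\big|\|f^*-H_1\mathbf f\|_{L^2}^2-\mathscr B(\Sigma,\beta_0)-\rho^2(1+\mathscr V(\Sigma))\big|\le n^{-3/8}
\qquad\text{and}\qquad \|\mathbf f\|^2\le Cn .
\]
The second bound uses $\E f^*(x)^4\le M^4$. On the event of Proposition~\ref{prop:lin} we then have $\|H_1\mathbf f\|_{L^2}\le C$ and $\|H\mathbf f-H_1\mathbf f\|_{L^2}\le C\varepsilon_n$. Replacing $H_1$ by $H$ in the last display therefore costs at most $C\varepsilon_n$, which proves \eqref{eq:bias}. \qed

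\end{document}
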